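\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PP}{\mathcal P}
\newcommand{\V}{\mathcal V}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lyapunov Characterization for ISS of Impulsive Switched Systems beyond Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize input-to-state stability (ISS) of finite-dimensional impulsive switched systems under a given non-Zeno switching signal. We assume that the flows are of Carath\'eodory type and satisfy a one-sided Osgood condition away from the origin, and that the jump maps are continuous in the state, uniformly for bounded inputs. Then ISS is equivalent to the existence of a time-varying ISS-Lyapunov function that decays exponentially and is locally Lipschitz in the state. This function certifies the ISS gain up to any prescribed factor larger than one, and it is $C^\infty$ between the switching instants if the flows are continuous. Osgood's condition is sharp: for every concave modulus of continuity that violates it, we give a planar ISS system with unique solutions and no continuous ISS-Lyapunov function. Without Osgood's condition, we determine exactly which systems have a Lipschitz ISS-Lyapunov function. Finally, when our assumptions hold uniformly in time, the switching signals that guarantee time-independent Lipschitz bounds are precisely those with an average dwell time.
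\end{abstract}

\section{Introduction}
An impulsive switched system evolves along one of several \emph{flows}, selected by a switching signal, and its state undergoes a \emph{jump} whenever the selection changes. Input-to-state stability (ISS) describes how such a system responds to bounded disturbances. It is usually verified by combining Lyapunov inequalities for the flows and jumps with a dwell time condition \cite{HLT,DM,MH,LTL}. A converse theorem tells us for which systems this method loses nothing.

For Lipschitz ordinary differential equations, the converse theorem is due to Sontag and Wang \cite{SW}. For impulsive switched systems with a given switching signal, Ahmed, Bachmann, and Trenn \cite{ABT} characterize ISS by time-varying ISS-Lyapunov functions of two types, called decreasing and non-decreasing. They assume locally Lipschitz flows and jump maps and obtain a piecewise continuous function with an unspecified decay rate and gain. Their converse is a reduction to impulsive systems, for which Lipschitz continuity in both the state and the input is assumed in \cite[Theorem~2]{BA}. The recent theorem of Bachmann and Mironchenko \cite{BM} covers general time-invariant infinite-dimensional systems, and its continuous Lyapunov functions again come from Lipschitz dependence on initial states. Converse theorems for classes of average dwell time signals, without inputs or jumps, are given in \cite{DT}.

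Lipschitz continuity can be traded for convexity. Smooth Lyapunov functions exist for convex differential inclusions \cite{CLS,TP,Rosier}. Cai and Teel \cite{CT} obtain smooth ISS-Lyapunov functions for time-invariant hybrid systems under a convexity assumption, and they show that an ISS hybrid system need not have one. These results do not say how much regularity is needed when the switching times are prescribed and no convexity is available.

We show that the threshold is Osgood's condition $\int_0^1 dr/\omega(r)=\infty$ on the modulus of continuity $\omega$ of the flows. Fig.~\ref{fig} shows the implications behind our main result, Theorem~\ref{thm:main}.

\begin{figure}[htb]
\centering
$\begin{array}{ccccc}
\text{ISS}&\overset{\text{Lem.~\ref{lem:osgood}}}{\Longrightarrow}&\text{defect-ISS}&\overset{\text{Thm.~\ref{thm:construction}}}{\Longrightarrow}&\exists\text{ regular exponential }W\\[2mm]
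\Uparrow\ \text{\scriptsize Thm.~\ref{thm:suff}}&&&&\Downarrow\\[2mm]
\exists\text{ non-decreasing }V\text{ with complete rates}&&\Longleftarrow&&\exists\text{ decreasing }V
\end{array}$
\caption{Overview. Only the first implication uses Osgood's condition.}
\label{fig}
\end{figure}

Compared with the results above, we gain the following.
\begin{itemize}
\item The hypotheses are weaker. Carath\'eodory flows need only satisfy a one-sided Osgood condition away from the origin, and the jump maps need only be continuous in the state, uniformly for bounded inputs. We require no continuity in the input, no convexity, no uniformity over the modes, and no dwell time.
\item The conclusion is stronger. The Lyapunov function decays exponentially, is locally Lipschitz in the state, and reproduces the ISS gain up to any factor $\kappa>1$. For continuous flows it is smooth between the switching instants.
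\item The threshold is exact among concave moduli. For every switching signal and every concave non-Osgood modulus, in particular every H\"older exponent below one, there is an ISS system that has no ISS-Lyapunov function of either type (Theorem~\ref{thm:sharp}).
\item For arbitrary Carath\'eodory flows and arbitrary jump maps, we give a necessary and sufficient condition for the existence of a Lipschitz ISS-Lyapunov function (Theorem~\ref{thm:exact}).
\item If the hypotheses hold uniformly in time, then Lipschitz bounds that are uniform in time are guaranteed exactly when the switching signal has an average dwell time (Theorem~\ref{thm:uniform}).
\end{itemize}
We work in $\R^n$, so the infinite-dimensional results of \cite{BA,BM} are not contained in ours.

Several ideas are borrowed. Obtaining Lipschitz Lyapunov functions by penalizing the errors of approximate trajectories comes from the theory of strong chain recurrence \cite{Easton,FP,BF}. Mollification and flattening at the origin follow \cite{LSW,Rosier}. Lyapunov functions with nearly optimal gain were constructed for ordinary differential equations by Gr\"une \cite{Gruene}. Our counterexamples for non-Osgood flows build on the example of Pli\'s \cite{Plis}, in which relaxed trajectories cannot be approximated by true ones.

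Section~\ref{sec:prelim} describes the systems and the stability notions. Section~\ref{sec:suff} treats sufficiency, and Section~\ref{sec:iff} contains the characterizations. The Lyapunov function is constructed in Section~\ref{sec:construction}. Section~\ref{sec:sharp} proves the sharpness results, and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $B(r)$ for the closed ball of radius $r$ about $0$, $\co$ for the convex hull, and $D^+$ for the upper right Dini derivative. The classes $\PP$ (continuous and positive definite), $\K$, $\K_\infty$, and $\KL$ have their usual meaning.

Let $I=[t_0,\infty)$. A \emph{switching signal} $\sigma\colon I\to\mathcal M$ takes the value $p_i$ on $[t_i,t_{i+1})$, where $t_0<t_1<\cdots$ and $t_i\to\infty$. The mode set $\mathcal M$ may be infinite. We put $S=\{t_1,t_2,\dots\}$ and $J_i=[t_i,t_{i+1}]$. Let $U\subseteq\R^{n_u}$ be closed with $0\in U$, and let $U_D=\{v\in U:|v|\le D\}$. An \emph{input} is a measurable $u\colon I\to U$ with $\|u\|:=\sup_t|u(t)|<\infty$. We study
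\[
\Sigma\colon\quad\left\{\begin{aligned}
\dot x(t)&=f_{\sigma(t)}(t,x(t),u(t)),&&t\in I\setminus S,\\
x(t_i)&=g_{p_{i-1}}(t_i,x(t_i^-),u(t_i)),&&t_i\in S,
\end{aligned}\right.
\]
with $x(t)\in\R^n$. We abbreviate $f(t,x,v)=f_{\sigma(t)}(t,x,v)$ and $g_i(x,v)=g_{p_{i-1}}(t_i,x,v)$.\footnote{In \cite{ABT} the jump depends on the left limit $u(t_i^-)$. Except for the statements on convexification (Theorem~\ref{thm:exact}(e), Corollary~\ref{cor:convex}, Lemma~\ref{lem:convex}), our proofs use only that the inputs include the constants and are closed under concatenation. They therefore cover that convention as well.} The following assumption is in force throughout.

\begin{assumption}\label{ass:car}
Each $f_p$ is Borel measurable and continuous in $x$. On each bounded set of triples $(t,x,v)$, we have $|f_p(t,x,v)|\le m(t)$ for some integrable $m$.
\end{assumption}

By Carath\'eodory's theorem, the flows have local solutions forward and backward in time, and bounded solutions can be continued. In particular, for each input, every state occurs as the left limit $x(t_i^-)$ of a solution. Solutions need not be unique. The next assumption is used only where it is mentioned.

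\begin{assumption}\label{ass:osgood}
For all $i\ge0$ and $R>1$, there are a nonnegative $\ell\in L^1(J_i)$ and $\omega,\nu\in\K$ with $\int_0^1dr/\omega(r)=\infty$ such that
\begin{align*}
\langle x-y,\,f(t,x,v)-f(t,y,v)\rangle&\le\ell(t)\,|x-y|\,\omega(|x-y|),\\
|g_{i+1}(x,v)-g_{i+1}(y,v)|&\le\nu(|x-y|)
\end{align*}
whenever $t\in[t_i,t_{i+1})$, $v\in U_R$, and $1/R\le|x|,|y|\le R$.
\end{assumption}

The Lipschitz hypothesis of \cite{ABT} corresponds to linear $\omega$ and $\nu$. The condition on the jumps holds for all continuous $g_i$.

A \emph{pseudo-solution} on $[s,T]\subset I$ with input $u$ is a curve $y$ that is absolutely continuous on each set $[s,T]\cap[t_i,t_{i+1})$ and obeys the jump equation at each $t_i\in(s,T]$. Its \emph{defect} is
\[
d_y(t)=|\dot y(t)-f(t,y(t),u(t))|.
\]
The \emph{solutions} of $\Sigma$ are the pseudo-solutions with $d_y=0$ almost everywhere.

\begin{definition}\label{def:iss}
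Let $\beta\in\KL$ and $\gamma\in\K_\infty$. The system $\Sigma$ is \emph{ISS} with $(\beta,\gamma)$ if every solution on every interval $[s,T]\subset I$ satisfies
\begin{equation}\label{eq:iss}
|x(T)|\le\beta(|x(s)|,T-s)+\gamma(\|u\|).
\end{equation}
It is \emph{defect-ISS} with $(\beta,\gamma)$ if for all $\varepsilon,R>0$ and $b>t_0$ there is $\delta>0$ such that every pseudo-solution on $[s,T]\subseteq[t_0,b]$ with $|y(s)|\le R$, $\|u\|\le R$, and $\int_s^Td_y\le\delta$ satisfies
\begin{equation}\label{eq:diss}
|y(T)|\le\beta(|y(s)|,T-s)+\gamma(\|u\|)+\varepsilon.
\end{equation}
\end{definition}

Defect-ISS implies ISS with the same $(\beta,\gamma)$. Taking $T=s$ shows that $\beta(r,0)\ge r$. As in \cite{BA}, the estimate \eqref{eq:iss} is uniform in the initial time. This is necessary for a converse theorem, because a decreasing ISS-Lyapunov function yields such an estimate.

\section{Sufficient Condition for ISS}\label{sec:suff}
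We first recall the Lyapunov functions of \cite{ABT}. We call $V\colon I\times\R^n\to[0,\infty)$ \emph{piecewise continuous} if its restriction to each $[t_i,t_{i+1})\times\R^n$ extends to a continuous function $V_i$ on $J_i\times\R^n$.

\begin{definition}\label{def:cand}
A piecewise continuous $V$ is a \emph{candidate ISS-Lyapunov function} if the following conditions hold.
\begin{enumerate}
\item There are $\alpha_1,\alpha_2\in\K_\infty$ with
\begin{equation}\label{eq:sandwich}
\alpha_1(|x|)\le V(t,x)\le\alpha_2(|x|).
\end{equation}
\item There are $\chi\in\K_\infty$, $\alpha_3\in\K$, $\underline\varphi,\overline\varphi,\psi_p\in\PP$, and $\varphi_p\in\PP\cup-\PP$ with $\underline\varphi\le|\varphi_p|\le\overline\varphi$ such that $\V(t)=V(t,x(t))$ satisfies, along every solution,
\begin{align*}
D^+\V(t)&\le\varphi_{\sigma(t)}(\V(t))&&\text{if $t\notin S$ and }\V(t)\ge\chi(\|u\|),\\
\V(t_i)&\le\psi_{p_{i-1}}(\V(t_i^-))&&\text{if }\V(t_i^-)\ge\chi(\|u\|),\\
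\V(t_i)&\le\alpha_3(\|u\|)&&\text{if }\V(t_i^-)<\chi(\|u\|).
\end{align*}
\end{enumerate}
\end{definition}

For $a>0$, let $\Phi_p(a)=\int_1^a dr/|\varphi_p(r)|$. Define $\underline\Phi$ and $\overline\Phi$ in the same way from $\underline\varphi$ and $\overline\varphi$.

\begin{definition}\label{def:types}
A candidate is a \emph{decreasing} ISS-Lyapunov function if $\varphi_p\in-\PP$ and $\psi_p\le\id$ for all $p$. It is a \emph{non-decreasing} (that is, not necessarily decreasing) ISS-Lyapunov function if there are $c_i\in\R$, $C\ge0$, and $\delta_0>0$ such that, for all $i\ge1$, $a>0$, and $s\le t$,
\begin{gather}
\Phi_{p_i}(\psi_{p_{i-1}}(a))-\Phi_{p_{i-1}}(a)\le c_i,\label{eq:ci}\\
\Delta(s,t):=\sum_{s<t_i\le t}c_i+\int_s^t\sgn\varphi_{\sigma(\theta)}\,d\theta\le C-\delta_0(t-s).\label{eq:budget}
\end{gather}
Here $\sgn\varphi_p=\pm1$ for $\varphi_p\in\pm\PP$. The rates are \emph{complete} if $\overline\Phi$ maps $(0,\infty)$ onto $\R$.
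\end{definition}

This includes the non-decreasing functions of \cite[Definition~7]{ABT}, which are defined by mode-dependent average dwell and leave times $\tau_p$.\footnote{Take $c_i=c(p_{i-1})$, where $c(p)=\tau_p(1-\delta_0)$ for stable and $c(p)=-\tau_p(1+\delta_0)$ for unstable flows, with $\delta_0\le1$. The estimates \cite[(18), (19)]{ABT} give \eqref{eq:budget} with $c(p_i)$ in place of $c(p_{i-1})$. Apply them up to just before the last switching instant in $(s,t]$. The remaining terms only change $C$, since the dwell and leave time conditions bound $c(p_i)$ from above and bound the duration of each unstable flow.} Every decreasing ISS-Lyapunov function is non-decreasing with complete rates: replace each $\varphi_p$ by $-\min\{\underline\varphi,\id\}$ and each $\psi_p$ by $\id$, and take $c_i=C=0$ and $\delta_0=1$.

The next result follows the argument of \cite[Theorem~9]{ABT}. Completeness of the rates takes the place of the Lipschitz estimate used there.

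\begin{theorem}\label{thm:suff}
If $\Sigma$ has a non-decreasing ISS-Lyapunov function with complete rates, then $\Sigma$ is ISS.
\end{theorem}

\begin{proof}
Fix a solution and a number $c>\chi(\|u\|)$.

\textbf{Step 1}: Suppose that $\V\ge c$ on $[s,t]$. Between switching instants, $D^+\Phi_p(\V)\le\sgn\varphi_p$ for the active mode $p$. Together with \eqref{eq:ci}, this gives
\begin{equation}\label{eq:Phi}
\Phi_{\sigma(t)}(\V(t))\le\Phi_{\sigma(s)}(\V(s))+\Delta(s,t).
\end{equation}
The functions $\Phi^-=\min\{\underline\Phi,\overline\Phi\}$ and $\Phi^+=\max\{\underline\Phi,\overline\Phi\}$ are increasing bijections from $(0,\infty)$ to $\R$, and $\Phi^-\le\Phi_p\le\Phi^+$. Hence $\V(t)\le\tilde\beta(\V(s),t-s)$, where
\[
\tilde\beta(r,h)=(\Phi^-)^{-1}\big(\Phi^+(r)+C-\delta_0h\big),\qquad\tilde\beta(0,h)=0.
\]
This function belongs to $\KL$, and $\tilde\beta(r,0)\ge r$.

\textbf{Step 2}: Otherwise, let $\theta=\sup\{\theta'\in[s,t]:\V(\theta')<c\}$. Either $\V(\theta)\le c$, or $\theta\in S$ and $\V(\theta^-)\le c$. Since \eqref{eq:budget} implies $c_i\le C$, in both cases $\V(\theta)\le\max\{\alpha_3(\|u\|),\tilde\beta(c,0)\}$. If $\theta<t$, then Step~1 applies on $[\theta,t]$. Letting $c\downarrow\chi(\|u\|)$, we obtain for every solution
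\[
\V(t)\le\max\Big\{\tilde\beta(\V(s),t-s),\ \tilde\beta\big(\max\{\alpha_3(\|u\|),\tilde\beta(\chi(\|u\|),0)\},0\big)\Big\}.
\]
Now \eqref{eq:sandwich} yields \eqref{eq:iss}.
\end{proof}

\begin{remark}
Completeness is assumed in \cite[Theorem~15]{ABT} but not in \cite[Theorem~9]{ABT}. It cannot simply be omitted when reachable sets are only assumed bounded for each fixed initial time. Take $t_i=i$, $\dot x=\min\{x^2,t\}+u$, and $x(t_i)=0$. Then $V=|x|$ is non-decreasing with
\[
\chi=\id,\qquad\varphi(a)=a+a^2,\qquad\psi=\Phi^{-1}(\Phi-2),\qquad c_i=-2.
\]
However, the solution of $\dot x=x^2+4$ starting at $0$ blows up after time $\pi/4$. Thus $u\equiv4$ gives $x(t_{i+1}^-)\ge\sqrt i$, and the system is not ISS.
\end{remark}

\section{Sufficient and Necessary Condition for ISS}\label{sec:iff}
Our converse theorem produces functions from a much smaller class.

\begin{definition}\label{def:exp}
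A piecewise continuous $W$ is \emph{regular} if for all $i$ and $R$ there are $L\ge0$ and a nonnegative $m\in L^1(J_i)$ with
\begin{equation}\label{eq:regular}
|W_i(t,x')-W_i(s,x)|\le L|x-x'|+\int_s^tm
\end{equation}
for $s\le t$ in $J_i$ and $x,x'\in B(R)$. It is \emph{smooth} if each $W_i$ is $C^\infty$ on $J_i\times\R^n$. It is an \emph{exponential ISS-Lyapunov function with gain} $\tilde\gamma\in\K_\infty$ if it satisfies \eqref{eq:sandwich} and, for every solution on $[s,t]$,
\begin{equation}\label{eq:exp}
W(t,x(t))\le\max\big\{e^{-(t-s)}W(s,x(s)),\ \alpha_1(\tilde\gamma(\|u\|))\big\}.
\end{equation}
\end{definition}

An exponential function is decreasing, with $\varphi_p=-\id$, $\psi_p=\id$, and $\chi=\alpha_3=2\alpha_1\circ\tilde\gamma$. It certifies the estimate
\[
|x(t)|\le\max\big\{\alpha_1^{-1}\big(e^{-(t-s)}\alpha_2(|x(s)|)\big),\ \tilde\gamma(\|u\|)\big\}.
\]
If $W$ is smooth and the $f_p$ are continuous, then applying \eqref{eq:exp} to constant inputs gives
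\begin{equation}\label{eq:pointwise}
\begin{aligned}
\partial_tW+\nabla_xW\cdot f(t,x,v)&\le-W\qquad\text{if }W(t,x)>\alpha_1(\tilde\gamma(|v|)),\\
W(t_i,g_i(x,v))&\le\max\{W(t_i^-,x),\ \alpha_1(\tilde\gamma(|v|))\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:car} and~\ref{ass:osgood}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Sigma$ is ISS.
\item[(ii)] $\Sigma$ has a non-decreasing ISS-Lyapunov function with complete rates.
\item[(iii)] $\Sigma$ has a decreasing ISS-Lyapunov function.
\item[(iv)] $\Sigma$ has a regular exponential ISS-Lyapunov function.
\end{enumerate}
If $\Sigma$ is ISS with $(\beta,\gamma)$ and $\kappa>1$, then the function in (iv) can be chosen with gain $\kappa\gamma$. If the $f_p$ are continuous, it can in addition be chosen smooth.
\end{theorem}

\begin{proof}
We have seen that (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i). If $\Sigma$ is ISS with $(\beta,\gamma)$, then it is defect-ISS with $(\beta,\gamma)$ by Lemma~\ref{lem:osgood}. Theorem~\ref{thm:construction} below then gives (iv) and the additional claims.
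\end{proof}

\begin{remark}
The value $\kappa=1$ is impossible in general. The system $\dot x=-x+u$ with identity jumps is ISS with $\gamma=\id$. An exponential function with gain $\id$ would force every solution for $u\equiv1$ into $[-1,1]$ in finite time. The solution $1+e^{-t}$ never enters this interval.
\end{remark}

We next drop Assumption~\ref{ass:osgood}. The \emph{convexified system} is the family of inclusions
\[
\Sigma_D\colon\qquad\dot x\in\co f(t,x,U_D),\qquad x(t_i)\in g_i(x(t_i^-),U_D),\qquad D\ge0.
\]
We call it ISS if, for one pair $(\beta,\gamma)$ and all $D$, the solutions of $\Sigma_D$ satisfy \eqref{eq:iss} with $D$ in place of $\|u\|$.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:car} alone, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Sigma$ is defect-ISS.
\item[(b)] $\Sigma$ has a regular decreasing ISS-Lyapunov function.
\item[(c)] $\Sigma$ has a regular exponential ISS-Lyapunov function.
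\end{enumerate}
If the $f_p$ are continuous, these statements are equivalent to
\begin{enumerate}
\item[(d)] $\Sigma$ has a smooth exponential ISS-Lyapunov function.
\end{enumerate}
If the $f_p$ and the $g_i$ are continuous, they are also equivalent to
\begin{enumerate}
\item[(e)] the convexified system is ISS.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:construction} gives (a)$\Rightarrow$(c) and (a)$\Rightarrow$(d). The implications (d)$\Rightarrow$(c)$\Rightarrow$(b) are immediate, and (b)$\Rightarrow$(a) is Lemma~\ref{lem:necessity}. The first inequality in \eqref{eq:pointwise} is affine in $f$. Hence a function as in (d) satisfies \eqref{eq:exp} along the solutions of $\Sigma_D$, with $D$ in place of $\|u\|$, which gives (e). Finally, (e)$\Rightarrow$(a) is Lemma~\ref{lem:convex}.
\end{proof}

The equivalence of (d) and (e) is the counterpart for $\Sigma$ of the results in \cite{CLS,TP,CT}. It identifies two cases in which continuity is enough.

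\begin{corollary}\label{cor:convex}
Let the $f_p$ and $g_i$ be continuous. Suppose that all sets $f(t,x,U_D)$ are convex, or that $n=1$. Then $\Sigma$ is ISS if and only if it has a smooth exponential ISS-Lyapunov function.
\end{corollary}

\begin{proof}
Let $\Sigma$ be ISS. We verify (e). In the convex case, Filippov's selection lemma \cite{Filippov} shows that each solution of $\Sigma_D$ solves $\Sigma$ for an input with $\|u\|\le D$.

For $n=1$, let $f_+$ and $f_-$ be the maximum and minimum of $f$ over $U_D$. By the same lemma, solutions of $\dot x=f_\pm(t,x)$ are flow arcs of $\Sigma$ with $\|u\|\le D$. Let $y$ be a flow arc of $\Sigma_D$ on $[s,t]$. The greatest forward solution $x_+$ of $\dot x=f_+$ through $(s,y(s))$ is bounded by ISS and lies above $y$. The greatest backward solution $x_-$ of $\dot x=f_-$ through $(t,y(t))$ also lies above $y$, as long as it exists. Thus $x_-(t)\le x_+(t)$, and either $x_-(s)\ge x_+(s)$ or $x_-$ escapes to $+\infty$. So the two graphs meet. Following $x_+$ and then $x_-$ joins the endpoints of $y$ by a flow arc of $\Sigma$. Doing this on each flow interval gives (e).
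\end{proof}

\section{Construction of ISS-Lyapunov Functions}\label{sec:construction}

\begin{theorem}\label{thm:construction}
Let $\Sigma$ be defect-ISS with $(\beta,\gamma)$, and let $\kappa>1$. Then $\Sigma$ has a regular exponential ISS-Lyapunov function with gain $\kappa\gamma$. If the $f_p$ are continuous, this function can be chosen smooth.
\end{theorem}

The idea is as follows. A classical construction rewards a state for the time during which a solution starting there can stay away from the origin. The resulting function is only as regular as the solutions. We let all pseudo-solutions compete, but charge them for their defect. A change of the initial state can then be corrected at a proportional cost, which makes the value Lipschitz. We do this at one spatial scale at a time and combine the scales by a smooth substitute for the maximum.

Fix a convex $\Theta\in C^\infty(\R)$ that vanishes on $(-\infty,\frac12]$, is positive elsewhere, and satisfies $\Theta(1)=1$.

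\begin{lemma}\label{lem:scale}
Let $\Sigma$ be defect-ISS with $(\beta,\gamma)$. Let $D,\rho>0$ and $R\ge r>\beta(\rho,0)+\gamma(D)$. There is a bounded regular function $z\ge0$, smooth if the $f_p$ are continuous, with the following properties.
\begin{enumerate}
\item $z(t,x)=0$ for $|x|\le\rho$, and $z(t,x)\ge1$ for $r\le|x|\le R$.
\item $z(t,x(t))\le e^{-(t-s)}z(s,x(s))$ for every solution on $[s,t]$ with $|x(s)|\le R$ and $\|u\|\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=\beta(R,0)+\gamma(D)\ge R$ and $Q=K+2$. The solutions in 2) stay in $B(K)$. Choose $\varepsilon,\tau>0$ with
\[
\beta(\rho,0)+\gamma(D)+2\varepsilon<r,\qquad\beta(Q,\tau)\le\varepsilon.
\]
Set $E=e^\tau$ and $Q'=\beta(Q,0)+\gamma(D)+\varepsilon$.

\textbf{Step 1}: \emph{The value function.} Let $\delta_i$ be given by Definition~\ref{def:iss} for the data $\varepsilon$, $\max\{Q,D\}$, and $t_{i+1}+2\tau$. We may take $(\delta_i)$ nonincreasing. Let $M(t)=M_i=1/\delta_i$ on $[t_i,t_{i+1})$. In this proof all pseudo-solutions have $\|u\|\le D$, and
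\[
\cost(y)=\int_s^TM(t)\,d_y(t)\,dt.
\]

Suppose that $\cost(y)<1$ and $|y(s)|\le Q$. As $M$ is nondecreasing, \eqref{eq:diss} holds on every subinterval of length at most $2\tau$ on which $y$ starts in $B(Q)$. This has two consequences.
\begin{itemize}
\item If $T-s\ge\tau$, then $|y(T)|<r$. To see this, split $[s,T]$ into pieces with lengths in $[\tau,2\tau]$ and use $r\le Q$ inductively.
\item If $T-s<\tau$, then $y$ stays in $B(Q')$. If also $|y(s)|\le\rho$, then $|y(T)|<r$.
\end{itemize}
Call a pseudo-solution $y$ on $[s,T]$, $T\ge s$, a \emph{competitor} for $(s,x)$ if $y(s)=x$, $\cost(y)<1$, and $|y(T)|\ge r$. For $x\in B(Q)$, define
\[
w(s,x)=\sup\big\{e^{T-s}(1-\cost(y)):y\text{ is a competitor for }(s,x)\big\},
\]
with $\sup\emptyset=0$. Every competitor has $T-s<\tau$ and stays in $B(Q')$. Therefore $0\le w\le E$, $w=0$ on $B(\rho)$, and $w\ge1$ for $|x|\ge r$.

Let $y$ be a pseudo-solution on $[s,t]$ with both endpoints in $B(Q)$. Concatenate it with a competitor for $(t,y(t))$. The result is either a competitor for $(s,y(s))$ or has cost at least $1$. In both cases we obtain, after taking the supremum,
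\begin{equation}\label{eq:dp}
w(t,y(t))\le e^{-(t-s)}w(s,y(s))+E\cost(y).
\end{equation}

\textbf{Step 2}: \emph{Regularity.} Let $m$ be an integrable bound for $|f_{p_i}|$ on $J_i\times B(Q')\times U_D$. Let $t_i\le s\le t<t_{i+1}$ and $x,x'\in B(Q)$. If $s<t$, the straight segment from $(s,x)$ to $(t,x')$ costs at most $M_i(|x-x'|+\int_s^tm)$. By \eqref{eq:dp},
\[
w(t,x')\le w(s,x)+EM_i\Big(|x-x'|+\int_s^tm\Big).
\]

For the opposite inequality, in which $s=t$ is allowed, let $y$ on $[s,T]$ be a competitor for $(s,x)$. Take $h>0$ with $t+h<t_{i+1}$, and put $\theta=\min\{T,t+h\}$. Let $y'$ be the segment from $(t,x')$ to $(t+h,y(\theta))$, followed by the rest of $y$ if $T>t+h$. Since $|y(\theta)-x|\le\int_s^\theta(m+d_y)$, we have
\[
\cost(y')\le\cost(y)+M_i\Big(|x-x'|+2\int_s^{t+h}m\Big).
\]
The curve $y'$ ends at the point $y(T)$, at a time not earlier than $T$. Letting $h\downarrow0$ and taking the supremum over $y$ gives
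\[
w(t,x')\ge e^{-(t-s)}w(s,x)-EM_i\Big(|x-x'|+2\int_s^tm\Big).
\]
Altogether,
\begin{equation}\label{eq:wlip}
|w(t,x')-w(s,x)|\le EM_i\Big(|x-x'|+2\int_s^tm\Big)+E(t-s).
\end{equation}
In particular, $w$ extends continuously to a function $w_i$ on $J_i\times B(Q)$.

Let $\zeta\colon\R^n\to[0,1]$ be smooth, equal to $1$ on $B(K)$, and supported in the interior of $B(K+1)$. By \eqref{eq:dp} and \eqref{eq:wlip}, the function $z=\zeta w$ is regular and satisfies 1) and 2).

\textbf{Step 3}: \emph{Smoothing.} Let the $f_p$ be continuous. Then $m$ can be taken constant, so $w_i$ is Lipschitz. At an interior point $(t,x)$ where $w_i$ is differentiable, apply \eqref{eq:dp} to the line $h\mapsto x+hf(t,x,v)$ with constant input $v\in U_D$. Its cost on $[t,t+h]$ is $o(h)$. Hence, almost everywhere,
\[
\partial_tw_i+\nabla_xw_i\cdot f(t,x,v)\le-w_i\qquad\text{for all }v\in U_D.
\]
Let $k$ be a smooth probability density with compact support in the interior of $J_i\times B(1)$. For $0<\eta<1$, define the smooth function
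\[
\tilde w_i(t,x)=\iint w_i\big((1-\eta)t+\eta\theta,\ x+\eta\xi\big)\,k(\theta,\xi)\,d\theta\,d\xi
\]
on $J_i\times B(K+1)$. Put $\varepsilon_i=2^{-i-4}$. The derivatives of $w_i$ are bounded, and $f_{p_i}$ is uniformly continuous on $J_i\times B(Q)\times U_D$. Thus, for sufficiently small $\eta=\eta_i$ and all $v\in U_D$,
\[
|\tilde w_i-w_i|\le\varepsilon_i,\qquad\partial_t\tilde w_i+\nabla_x\tilde w_i\cdot f_{p_i}(t,x,v)\le-\tilde w_i+\varepsilon_i.
\]

We absorb these errors by setting $\hat w=\tilde w_i-b_i$ on $[t_i,t_{i+1})$, where $b_i=\frac12-2^{-i-2}$. Note that
\[
\varepsilon_i\le b_i\le\tfrac12-\varepsilon_i,\qquad b_i-b_{i-1}\ge\varepsilon_i+\varepsilon_{i-1}.
\]
Along a solution as in 2), we get $\frac{d}{dt}\hat w\le-\hat w$ almost everywhere. By \eqref{eq:dp}, $w$ does not increase at a jump, and by the choice of $b_i$ neither does $\hat w$. So $\hat w(t,x(t))\le e^{-(t-s)}\hat w(s,x(s))$. Moreover, $\hat w\le0$ on $B(\rho)$ and $\hat w\ge\frac12$ for $r\le|x|\le R$.

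The function $G(a)=\Theta(a+\frac12)$ is nondecreasing and satisfies $G(\lambda a)\le\lambda G(a)$ for $\lambda\in(0,1]$. Hence $z=\zeta\,G(\hat w)$ is smooth, bounded, and satisfies 1) and 2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
\textbf{Step 1}: \emph{Combining the scales.} For $j\in\Z$, define $r_j,D_j,\rho_j>0$ by
\[
r_j=\kappa^{j/3},\qquad\gamma(D_j)=r_{j-1},\qquad\beta(\rho_j,0)=\tfrac12(r_j-r_{j-1}).
\]
Let $z_j$ be given by Lemma~\ref{lem:scale} for $(D,\rho,r,R)=(D_j,\rho_j,r_j,r_{j+1})$, and let $E_j=\sup z_j\ge1$. Define $a_j$ by $a_0=1$ and $a_{j+1}=6E_ja_j$. The functions $Z_j=a_jz_j$ satisfy $0\le Z_j\le a_{j+1}/6$.

The sequences $r_j$, $\rho_j$, and $a_j$ increase strictly from $0$ to $\infty$. So there are $\alpha_1,\alpha_2\in\K_\infty$ with $\alpha_1(r_{j+1})=a_j$ and $\alpha_2(\rho_j)=a_{j+1}$. Define
\[
W(t,x)=\inf\Big\{\lambda>0:\sum_{j\in\Z}\Theta\big(Z_j(t,x)/\lambda\big)\le1\Big\}.
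\]
This is the Luxemburg norm of the sequence $(Z_j(t,x))_j$ associated with $\Theta$, and $\sup_jZ_j\le W\le2\sup_jZ_j$.

If $r_k\le|x|\le r_{k+1}$, then $W\ge Z_k\ge a_k\ge\alpha_1(|x|)$. If $Z_j(t,x)\ne0$, then $|x|>\rho_j$, and so $Z_j\le\alpha_2(|x|)/6$. This proves \eqref{eq:sandwich}.

Consider an annulus $1/R\le|x|\le R$. For large $j$, $Z_j$ vanishes on it, and for very negative $j$ we have $Z_j\le\alpha_1(1/R)/4$. On the annulus, $W$ is therefore the norm of a fixed finite family of the $Z_j$, and it solves $\sum_j\Theta(Z_j/W)=1$. It follows that $W$ satisfies \eqref{eq:regular} there. In the smooth case, the implicit function theorem shows that $W$ is smooth there, because $\Theta'>0$ wherever $\Theta>0$.

\textbf{Step 2}: \emph{Decay.} Consider a solution on $[s,t]$ with $t-s\le1$, and put
\[
\Lambda=\max\big\{e^{-(t-s)}W(s,x(s)),\ \alpha_1(\kappa\gamma(\|u\|))\big\}.
\]
Each $j$ falls into one of three cases.
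\begin{itemize}
\item If $\|u\|>D_j$, then $\Lambda\ge\alpha_1(r_{j+2})=a_{j+1}$. Hence $Z_j(t,x(t))\le\Lambda/2$.
\item If $|x(s)|>r_{j+1}$, then $W(s,x(s))\ge a_{j+1}$, so $\Lambda\ge a_{j+1}/e$. Again $Z_j(t,x(t))\le\Lambda/2$.
\item Otherwise, Lemma~\ref{lem:scale} gives $Z_j(t,x(t))\le e^{-(t-s)}Z_j(s,x(s))$.
\end{itemize}
For $\lambda>\Lambda$, the indices in the first two cases contribute nothing to the sum defining $W(t,x(t))$. Therefore
\[
\sum_j\Theta\Big(\frac{Z_j(t,x(t))}{\lambda}\Big)\le\sum_j\Theta\Big(\frac{Z_j(s,x(s))}{e^{t-s}\lambda}\Big)\le1,
\]
and $W(t,x(t))\le\Lambda$. Iterating gives \eqref{eq:exp} with $\tilde\gamma=\kappa\gamma$ on intervals of any length.

\textbf{Step 3}: \emph{The origin.} For $k\ge1$, the function $\Theta(2^kW)$ vanishes wherever $\alpha_2(|x|)\le2^{-k-1}$. It is therefore regular, and smooth in the smooth case. Choose $\lambda_k>0$ so small that the following hold:
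\begin{itemize}
\item $\lambda_k\Theta(2^kk)\le2^{-k}$;
\item on $J_i\times B(k)$ with $i\le k$, the function $\lambda_k\Theta(2^kW)$ satisfies \eqref{eq:regular} with $L+\|m\|_{L^1}\le2^{-k}$, and in the smooth case its $C^k$ norm is at most $2^{-k}$.
\end{itemize}
Then $P(a)=\sum_{k\ge1}\lambda_k\Theta(2^ka)$ is a convex $\K_\infty$ function, and $P\circ W$ is regular, respectively smooth. By convexity, $P(e^{-h}a)\le e^{-h}P(a)$ for $h\ge0$. Hence $P\circ W$ satisfies \eqref{eq:sandwich} and \eqref{eq:exp} with $P\circ\alpha_1$, $P\circ\alpha_2$, and the same gain.
\end{proof}

\section{Sharpness with Respect to the Flows and the Switching Signal}\label{sec:sharp}
Let $\omega\in\K$ be concave. We call $\Sigma$ \emph{$\omega$-continuous} if the $f_p$ and $g_i$ are continuous and, on each bounded set of states and input values,
\[
|f_p(t,x,v)-f_p(t,y,v)|\le L\,\omega(|x-y|)
\]
with $L$ independent of $t$ and $p$.

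\begin{theorem}\label{thm:sharp}
Let $\sigma$ be any switching signal, and let $\omega\in\K$ be concave.
\begin{enumerate}
\item If $\int_0^1dr/\omega(r)=\infty$, then every $\omega$-continuous ISS system has a smooth exponential ISS-Lyapunov function.
\item If $\int_0^1dr/\omega(r)<\infty$, then there is an $\omega$-continuous ISS system that has neither a decreasing nor a non-decreasing ISS-Lyapunov function, with or without complete rates. It has $n=2$, $U=\R$, identity jumps, a single time-periodic flow, unique forward solutions, and an exponential ISS estimate with linear gain.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:convex}, the dimension in 2) is the smallest possible.

\begin{proof}
Part 1) follows from Theorem~\ref{thm:main}. For 2), let
\[
\bar\omega(r)=\omega(\min\{\max\{r,0\},1\}),\qquad H(r)=\int_0^r\frac{d\xi}{\bar\omega(\xi)},\qquad K=\int_0^\infty\frac{dr}{\bar\omega(r)+r^3}.
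\]
Then $H\in\K_\infty$ and $K<\infty$. Choose smooth functions $a,b,c\colon\R\to[0,1]$ such that
\begin{itemize}
\item $a(r)=0$ for $|r|\le1$ and $a(r)=1$ for $|r|\ge2$;
\item $b(r)=0$ for $|r|\le3$ and $b(r)=1$ for $|r|\ge4$;
\item $c(r)=1$ for $r\le0$ and $c(r)=0$ for $r\ge H^{-1}(1)$.
\end{itemize}
Let $\lambda_1$ be continuous and $3$-periodic, positive on $(0,1)$, zero on $[1,3]$, and with $\int_0^1\lambda_1=1$. Put $\lambda_2(t)=\lambda_1(t-1)$ and $\lambda_3(t)=\lambda_1(t-2)$. In every mode we use the flow
\begin{align*}
\dot x_1&=\lambda_1\sin u-\lambda_2\big(1-b(x_1)c(x_2)\big)x_1,\\
\dot x_2&=\lambda_1a(x_1)\big(\bar\omega(x_2)+h\big)-K\lambda_3\big(\bar\omega(x_2)-\bar\omega(-x_2)+x_2^3\big),
\end{align*}
where $h=\sin^2(\pi x_1)+\cos^2u$. It is $\omega$-continuous, because a concave $\omega$ is subadditive and dominates a positive multiple of $\id$ on bounded intervals. Each period $[3l,3l+3]$ consists of three phases of unit length.

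\textbf{Step 1}: \emph{Uniqueness.} In the second phase the flow is smooth. In the third, $x_1$ is constant and $\dot x_2$ is a decreasing function of $x_2$. So forward solutions are unique in these phases.

In the first phase, $x_1$ is determined by $u$, and $h>0$ almost everywhere. Indeed, at almost every time with $x_1\in\Z$ we have $\dot x_1=0$, hence $\sin u=0$ and $h=1$. Write $A=\lambda_1a(x_1)$ and $\xi(t)=x_2(s)+\int_s^tAh$, so that $x_2\ge\xi$. While $\xi<0$, we have $x_2=\xi$. While $\xi=0$, we have $A=0$ almost everywhere, so $x_2$ remains $0$. Once $\xi>0$, we have $x_2>0$ and
\begin{equation}\label{eq:H}
\tfrac{d}{dt}H(x_2)=A\big(1+h/\bar\omega(x_2)\big).
\end{equation}
The right-hand side is nonincreasing in $x_2$. So $|H(x_2)-H(\tilde x_2)|$ cannot increase for two solutions, and uniqueness follows.

\textbf{Step 2}: \emph{ISS.} By the choice of $K$, a full third phase brings any $x_2$ to $0$. Consider a period that starts with $x_2(3l)=0$. In the first phase, $x_1$ changes by at most $\min\{1,\|u\|\}$.

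If $|x_1(3l+1)|>3$, then $a(x_1)=1$ throughout the first phase. Then \eqref{eq:H} gives $H(x_2(3l+1))\ge1$, and so $c(x_2)=0$ in the second phase. If instead $|x_1(3l+1)|\le3$, then $b(x_1)=0$ in the second phase. In both cases,
\[
|x_1(3l+3)|\le e^{-1}\big(|x_1(3l)|+\|u\|\big),\qquad x_2(3l+3)=0.
\]
On any subinterval $[s,t]$ of any period, the bound $a(r)\le|r|$ gives
\[
|x_1(t)|\le|x_1(s)|+\|u\|,\qquad|x_2(t)|\le|x_2(s)|+(\omega(1)+2)\big(|x_1(s)|+\|u\|\big).
\]
Combining these estimates yields $|x(t)|\le C_1e^{-(t-s)/3}|x(s)|+C_1\|u\|$ for all $s\le t$ and a constant $C_1$.

\textbf{Step 3}: \emph{There is no Lyapunov function.} Suppose that $V$ is a non-decreasing ISS-Lyapunov function; this includes the decreasing case. Choose an integer $k\ge4$ with $\alpha_1(k)>\chi(\pi/2)$, and put $x^*=(k,0)$.

Fix a period in $I$ and an integer $N\ge1$. Divide the first phase into $2N$ intervals, on each of which $\lambda_1$ has integral $1/(2N)$. Let $u$ alternate between $\pi/2$ and $-\pi/2$ on them, and start at $x(3l)=(k,-3/N^2)$. Then $x_1$ stays in $[k,k+\frac1{2N}]$ and returns to $k$. Also $h\le\pi^2/(4N^2)<3/N^2$, so $x_2$ stays negative. In the second phase $b(x_1)c(x_2)=1$, and the state does not move. The third phase brings it to $x^*$.

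Throughout, $|x|\ge k$, so \eqref{eq:Phi} applies. Letting $N\to\infty$ and using the continuity of $V(3l,\cdot)$, we obtain
\[
\Phi_{\sigma(3l+3)}\big(V(3l+3,x^*)\big)\le\Phi_{\sigma(3l)}\big(V(3l,x^*)\big)+\Delta(3l,3l+3).
\]
Summing over $l$ and using \eqref{eq:budget} shows that $\Phi_{\sigma(3l)}(V(3l,x^*))\to-\infty$. But this quantity is at least $\min\{\underline\Phi,\overline\Phi\}(\alpha_1(k))$, a contradiction.
\end{proof}

\begin{remark}
For the same moduli as in 2), the smooth converse theorem of \cite{SW} already fails for the time-invariant planar equation
\[
\dot x_1=-x_1+\sin u,\qquad\dot x_2=-\tanh(x_2)\big(\omega(\dist(x_2,\Z))+x_1^2+\cos^2u\big).
\]
As above, $x_1^2+\cos^2u>0$ almost everywhere, so $|x_2|$ is strictly decreasing while it is nonzero. The function
\[
F(r)=\int_1^r\frac{d\xi}{\tanh(\xi)\,\omega(\dist(\xi,\Z))}
\]
is an increasing bijection from $(0,\infty)$ to $\R$, and $F(|x_2|)$ decreases at a rate of at least one. Hence the system is ISS. However, each point $(0,k)$ with $k\in\Z$ is an equilibrium of $\Sigma_{\pi/2}$. By Theorem~\ref{thm:exact}, applied with identity jumps, there is no regular decreasing ISS-Lyapunov function, even a time-varying one.
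\end{remark}

Theorem~\ref{thm:main} places no restriction on the switching frequency, but its Lipschitz constants may grow with time. We now determine when this can be avoided. We say that Assumption~\ref{ass:osgood} holds \emph{uniformly} if, for each $R$, the function $\ell$ is constant and $\ell,\omega,\nu$ are independent of $i$. A switching signal has an \emph{average dwell time} if $\sup_t\#(S\cap[t,t+1])<\infty$.

\begin{theorem}\label{thm:uniform}
Let $\sigma$ be a switching signal.
\begin{enumerate}
\item Suppose that $\sigma$ has an average dwell time, and that $\Sigma$ is ISS and satisfies Assumption~\ref{ass:osgood} uniformly. Then the function in Theorem~\ref{thm:main}, including the smooth one, can be chosen Lipschitz in $x$ on bounded sets, uniformly in $t\in I$.
\item Suppose that $\sigma$ has no average dwell time. Then there is a scalar ISS system, with flows and jump maps globally Lipschitz in $x$ uniformly in time, that has no decreasing ISS-Lyapunov function $V$ for which $\{V(t,\cdot)\}_{t\in I}$ is equicontinuous on bounded sets.
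\end{enumerate}
\end{theorem}

\begin{proof}
1) By the last sentence of Lemma~\ref{lem:osgood}, the numbers $\delta_i$ in the proof of Lemma~\ref{lem:scale} can be taken equal, since they are used only on intervals of length at most $2\tau$. By \eqref{eq:wlip}, $w$ is then Lipschitz in $x$ uniformly in $t$. Mollification does not increase this Lipschitz constant, so each $z_j$ has the same property. On an annulus, $W$ is a norm of finitely many $Z_j$. Hence each $\Theta(2^kW)$ is Lipschitz in $x$ on $B(k)$, uniformly in $t$. It remains to require also that $\lambda_k$ times this constant be at most $2^{-k}$.

2) Choose $s_k>t_0$ with $s_{k+1}\ge s_k+5$ such that $A_k=[s_k,s_k+1]$ contains at least $k$ switching instants. Let $a\colon I\to[0,1]$ be smooth, zero on each $A_k$, and equal to $1$ outside the intervals $[s_k-1,s_k+2]$. Put
\[
G(x)=x+\tfrac14\sin^2(\pi x)\quad(x\ge1),\qquad G(x)=x\quad(x<1).
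\]
Take the flow $\dot x=-a(t)x$. Let $g_i=G$ if $t_i$ lies in some $A_k$, and $g_i=\id$ otherwise.

The map $G$ is increasing and fixes the integers. So $|x|$ at most doubles during each $A_k$. At most $(t-s)/5+2$ of the intervals $[s_k-1,s_k+2]$ meet $[s,t]$. Hence
\[
|x(t)|\le(2e^3)^{(t-s)/5+2}e^{-(t-s)}|x(s)|\le e^{8-(t-s)/5}|x(s)|,
\]
and the system is ISS.

Suppose that $V$ is decreasing and equicontinuous. With $u=0$, it is nonincreasing along solutions. Choose an integer $N$ with $\alpha_1(N)>\alpha_2(2)+1$. Choose $\eta\in(0,\frac12)$ such that $|V(t,x)-V(t,y)|\le1/N$ for all $t$ and all $x,y\in[1,N+1]$ with $|x-y|\le2\eta$. There is $n_0$ such that the $n_0$-th iterate of $G$ maps $j+\eta$ into $[j+1-\eta,j+1]$ for every integer $j\ge1$.

For large $k$, the set $A_k$ contains switching instants $\theta_1<\dots<\theta_N$ with exactly $n_0$ jumps in each $(\theta_j,\theta_{j+1}]$. Then
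\[
V(\theta_{j+1},j+1+\eta)\le V(\theta_j,j+\eta)+1/N,\qquad1\le j<N.
\]
Summing gives $\alpha_1(N)\le\alpha_2(2)+1$, a contradiction.
\end{proof}

The mechanism in 2) is the classical accumulation of small errors at semistable equilibria \cite{AS}. Other losses of robustness under unbounded jump frequency are described in \cite{HM}.

\section{Conclusion}\label{sec:conclusion}
We characterized ISS of finite-dimensional impulsive switched systems under a one-sided Osgood condition on the flows and a continuity condition on the jumps. The Lyapunov functions are regular, decay exponentially, and have nearly optimal gain, and they are smooth for continuous flows. For every concave modulus that violates Osgood's condition, even the characterization by continuous functions fails. In general, regular decreasing ISS-Lyapunov functions characterize defect-ISS. Under uniform hypotheses, an average dwell time is exactly what guarantees Lipschitz bounds that do not grow with time.

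\section{Appendix}
\subsection{Technical Lemmas}

\begin{lemma}\label{lem:osgood}
Under Assumption~\ref{ass:osgood}, ISS with $(\beta,\gamma)$ implies defect-ISS with $(\beta,\gamma)$. If the assumption holds uniformly and $\sigma$ has an average dwell time, then $\delta$ depends only on $\varepsilon$, $R$, and an upper bound for $T-s$.
\end{lemma}

\begin{proof}
Fix $\varepsilon,R,b$, and put $K=\beta(R,0)+\gamma(R)$. Choose $\rho\in(0,\varepsilon]$ with $2\rho\le R$ and $\beta(2\rho,0)\le\varepsilon/2$. Let $y$ be a pseudo-solution as in Definition~\ref{def:iss}. We define a time $\theta$ and a solution $x$ with the same input and with $x(\theta)=y(\theta)$.

If $|y|>\rho$ on $[s,T]$, let $\theta=s$ and start $x$ at $(s,y(s))$. Otherwise, let $\theta=\sup\{t:|y(t)|\le\rho\}$. If $|y(\theta)|\le\rho$, start $x$ at $(\theta,y(\theta))$. If not, then $\theta\in S$ and $|y(\theta^-)|\le\rho$. In this case, solve the flow backward from $y(\theta^-)$ for a short time, so that $x$ starts in $B(2\rho)$.

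In all cases, ISS shows that $x$ extends to $T$, stays in $B(K)$, and satisfies
\[
|x(T)|\le\beta(|y(s)|,T-s)+\gamma(\|u\|)+\varepsilon/2.
\]
It remains to show that $q=|x-y|$ stays below $\rho/2$ on $[\theta,T]$ when $\delta$ is small.

We have $q(\theta)=0$ and $|y|>\rho$ on $(\theta,T]$. As long as $q\le\rho/2$, both curves lie in the annulus $\rho/2\le|\cdot|\le K+\rho$. There Assumption~\ref{ass:osgood} gives $\dot q\le\ell\omega(q)+d_y$ almost everywhere and $q(t_i)\le\nu(q(t_i^-))$. On a flow interval starting at $t'$, Bihari's inequality \cite{Bihari} yields
\[
\int_{q(t')+\delta}^{q(t)}\frac{dr}{\omega(r)}\le\int_{t'}^t\ell.
\]
By Osgood's condition, $q$ is as small as we wish on this interval once $q(t')+\delta$ is small enough. Only finitely many flow intervals meet $[t_0,b]$. Backward induction over them gives a $\delta$, depending only on $\varepsilon,R,b$, for which $q<\rho/2$ on $[\theta,T]$. In the uniform case, the number of intervals and the integral of $\ell$ are bounded in terms of $T-s$.
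\end{proof}

\begin{lemma}\label{lem:necessity}
If $\Sigma$ has a regular decreasing ISS-Lyapunov function $V$, then it is defect-ISS.
\end{lemma}

\begin{proof}
The function $\varphi(a)=\inf_{r\ge0}\{\underline\varphi(r)+|a-r|\}$ belongs to $\PP$, is $1$-Lipschitz, and satisfies $\varphi\le\underline\varphi$. Let $\mu\in\KL$ be the flow of $\dot a=-\varphi(a)$, and let $\hat\chi=\max\{\chi,\alpha_3\}$. Fix $\varepsilon,R,b$. Put $K=\alpha_1^{-1}(\max\{\alpha_2(R),\hat\chi(R)\}+1)$, and let $L$ be a Lipschitz constant of $V$ in $x$ on $[t_0,b]\times B(K+1)$. For a pseudo-solution $y$ as in Definition~\ref{def:iss}, set
\[
\V(t)=V(t,y(t)),\qquad\overline\V(t)=\max\{\mu(\V(s),t-s),\hat\chi(\|u\|)\},\qquad q=\max\{\V-\overline\V,0\}.
\]
As long as $q\le1$, the curve $y$ lies in $B(K)$. By \eqref{eq:regular}, $\V$ is absolutely continuous between switching instants.

The integrable functions
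\[
m_k(t)=\sup_{|\xi|\le1/k}\big|f(t,y(t)+\xi,u(t))-f(t,y(t),u(t))\big|
\]
tend to $0$ pointwise. Let $t\notin S$ be a common Lebesgue point of $d_y$ and all $m_k$, and let $x$ be a solution starting at $(t,y(t))$. For each $k$ and all small $h>0$, we have $|x(t+h)-y(t+h)|\le\int_t^{t+h}(d_y+m_k)$. Hence
\[
\limsup_{h\downarrow0}|x(t+h)-y(t+h)|/h\le d_y(t).
\]
It follows that $\dot\V\le-\varphi(\V)+Ld_y$ at almost all times with $\V\ge\chi(\|u\|)$. Since $\frac{d}{dt}\overline\V\ge-\varphi(\overline\V)$, we obtain $\dot q\le q+Ld_y$ almost everywhere.

Each $y(t_i^-)$ is the left limit of a solution with the same input. So $\V(t_i)\le\max\{\V(t_i^-),\hat\chi(\|u\|)\}$, and $q$ does not increase at jumps. By Gronwall's inequality, $q\le Le^{b-t_0}\delta$ on $[s,T]$, provided this number is less than $1$. As $\alpha_1^{-1}$ is uniformly continuous on bounded sets, \eqref{eq:diss} holds for small $\delta$ with $\beta(r,h)=\alpha_1^{-1}(\mu(\alpha_2(r),h))$ and $\gamma=\alpha_1^{-1}\circ\hat\chi$.
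\end{proof}

\begin{lemma}\label{lem:convex}
Let the $f_p$ and $g_i$ be continuous. If the convexified system is ISS with $(\beta,\gamma)$, then $\Sigma$ is defect-ISS with $(\beta,\gamma)$.
\end{lemma}

\begin{proof}
Suppose not. Then, for some $\varepsilon,R,b$, there are pseudo-solutions $y_k$ on $[s_k,T_k]\subseteq[t_0,b]$ with $|y_k(s_k)|\le R$, $\|u_k\|\le R$, $\int d_{y_k}\to0$, and
\begin{equation}\label{eq:violation}
|y_k(T_k)|\ge\beta(|y_k(s_k)|,T_k-s_k)+\gamma(\|u_k\|)+\varepsilon.
\end{equation}
We take $T_k$ to be the first time at which this inequality holds. The $y_k$ are then uniformly bounded, including after a final jump, by the continuity of the $g_i$.

Pass to a subsequence such that all $s_k$ lie in one interval $[t_i,t_{i+1})$, all $T_k$ lie in one interval $[t_l,t_{l+1})$, and $s_k$, $T_k$, the jump inputs $u_k(t_j)$, and $\|u_k\|$ converge. Let $D=\lim\|u_k\|$. The flow arcs are equicontinuous, because $|\dot y_k|\le\text{const}+d_{y_k}$ and $\int d_{y_k}\to0$. By the Arzel\`a--Ascoli theorem, we may assume that they converge uniformly to Lipschitz arcs, which form a curve $y$.

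Let $D'>D$. The curve $y$ obeys the jump rule of $\Sigma_{D'}$. On each arc, and for every $\xi\in\R^n$,
\[
\langle\xi,y(t')-y(t)\rangle\le\int_t^{t'}\max_{v\in U_{D'}}\langle\xi,f(\theta,y(\theta),v)\rangle\,d\theta.
\]
The integrand is continuous, so $\dot y\in\co f(t,y,U_{D'})$ almost everywhere. Thus $y$ solves $\Sigma_{D'}$, except that it may start or end at a left limit at a switching instant. The ISS estimate extends to these cases by passing to the limit, after a short backward continuation in the first case. Letting $D'\downarrow D$ contradicts the limit of \eqref{eq:violation}.
\end{proof}

\end{document}
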